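# The Optimal Pruning Exponent of Norm-Bounded Pi-Sigma Neural Networks Is 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract:** Penalties such as the smoothing elastic net are used to remove summing units from pi-sigma neural networks (PSNNs), but their convergence theory does not say how many units must remain. We answer this question, up to logarithmic factors, for inputs in the unit ball and for networks with unit biases in which the sum of the weight vectors and the sum of their squared norms are bounded. The weights of the pruned network may be recomputed. Every such network, whatever its order and input dimension, is within uniform distance $O(m^{-3/4})$ of a PSNN with $m$ units. The exponent is optimal: an explicit network with $O(\sqrt m)$ inputs is at distance at least $c\,m^{-3/4}(\log m)^{-3/2}$ from every PSNN with $m$ units. In each fixed dimension the optimal exponent is $1$. For noiseless data from such a network, we deduce bounds on the order and training error of the global minimizers of the smoothing elastic net error.

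**Keywords:** Pi-sigma neural networks, Pruning, Optimal approximation rate, Sparsification, Smoothing elastic net regularization.

## 1. Introduction

The pi-sigma neural network of Shin and Ghosh [1] multiplies the outputs of $n$ affine summing units and applies an activation function. The number $n$ is called its order. Many training methods use a penalty to obtain a small network. Mohamed [2] uses a smoothed form of the elastic net of Zou and Hastie [3], following earlier smoothing methods for higher-order networks [4, 5]. That paper studies monotonicity and convergence of the batch gradient method, and measures pruning experimentally by counting eliminated neurons. It leaves open the question behind these experiments: how many units does a given PSNN need at accuracy $\varepsilon$?

For networks that add their units, Maurey's sampling argument gives a dimension-free error of order $m^{-1/2}$ with $m$ units [6, 7], and sharp refinements are known [8]. Spectral sparsification has the same exponent [9, 10]. These methods give larger output weights to the surviving terms. The approximation results for multiplicative networks in [11, 12] also use adjustable sums.

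A PSNN has no adjustable output weights. Its logarithm is a sum in which every coefficient equals one. Repeating a unit increases the order, and multiplying its input weights by $t$ multiplies the Taylor term of degree $s$ of its logarithm by $t^s$. A surviving unit therefore cannot simply take over the share of a deleted one.

The closest earlier results belong to the theory of entire functions. With one input, a PSNN computes a real-rooted polynomial, and the classical Jensen polynomials [13] reduce its degree to $m$ with error $O(1/m)$. With several inputs, Motzkin and Schoenberg [14] described the limits of products of real affine forms. Their description is qualitative, and the Jensen construction does not preserve factorization into affine forms in several variables. We know of no earlier optimal rate for this problem with more than one input.

We show that, under natural bounds on the weights, $\varepsilon^{-4/3}$ units suffice up to a constant that is independent of the order and the dimension. We also show that this exponent cannot be improved. The worst networks need many inputs: in fixed dimension the answer is $\varepsilon^{-1}$, up to logarithms.

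Several tools are borrowed. Sampling by squared norms is used as in [9], matching of power sums as in [15], and rounding at a vertex of a polytope as in [16]. We also use a matrix Rosenthal inequality [17] and the factorization lemma of Douglas [18]. The new ingredients are a replacement rule that is unbiased in the first three Taylor orders at once, a multiscale correction of its second-order error, and a rigidity argument on a binary tree for the lower bound.

Section 2 formulates the problem and outlines the pruning procedure. Section 3 states the results, and Section 4 gives examples. The proofs are in Section 5, and Section 6 concludes.

## 2. The Pruning Problem

Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\preceq$ for the semidefinite order and $\mathbb B$ for the closed unit ball of $\mathbb R^d$. A PSNN of order $n$ with activation $g$ computes

$$y=g(P_W(x)),\qquad P_W(x)=\prod_{j=1}^n\Big(w_{j0}+\sum_{i=1}^d w_{ji}x_i\Big). \tag{1}$$

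We also call the product itself a PSNN. If it does not vanish at the origin, it is a constant multiple of

$$P(x)=\prod_{j=1}^n(1+\xi_j\cdot x). \tag{2}$$

The constant can be absorbed into one unit, so we work with (2). Put

$$b=\sum_j\xi_j=\nabla\log P(0),\qquad \Sigma=\sum_j\xi_j\xi_j^{\top}=-\nabla^2\log P(0).$$

The **pruning error** is

$$e_m(P)=\inf_Q\ \sup_{x\in\mathbb B}|P(x)-Q(x)|, \tag{3}$$

where $Q$ ranges over all PSNNs of order at most $m$, with arbitrary real weights and biases. We use the same notation for any continuous target. If $g$ is Lipschitz, (3) controls the change in the output on every training or test set in $\mathbb B$.

**Remark 1.** The weights must be allowed to change. For example, $(1+x_1/n)^n$ is close to $e^{x_1}$, while every subproduct with $m\ll n$ factors is nearly constant.

For samples $\{x^l,O^l\}_{l=1}^L$, the error function of [2], with the data term averaged, is

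$$E(W)=\frac1{2L}\sum_{l=1}^L\big[O^l-g(P_W(x^l))\big]^2+\lambda_1\sum_{j,i}w_{ji}^2+\lambda_2\sum_{j,i}f(w_{ji}). \tag{4}$$

The sums include the biases. Here $f(t)=|t|$ for $|t|\ge\gamma$, and $f(t)=-\frac{t^4}{8\gamma^3}+\frac{3t^2}{4\gamma}+\frac{3\gamma}8$ for $|t|<\gamma$.

Call $t\in\mathbb R^N$ a **block** if $\sum t_i=0$ and $\sum t_i^2=1$. Replacing a weight vector $\xi$ by $t_1\xi,\dots,t_N\xi$ removes its contribution to $b$ and preserves its contribution to $\Sigma$. For a parameter $\sigma>0$ and $\xi_j\ne0$, define independent random variables

$$X_j=\begin{cases}1/q_j&\text{with probability }q_j,\\ 0&\text{otherwise,}\end{cases}\qquad q_j=\frac{|\xi_j|^2}{|\xi_j|^2+\sigma^2}. \tag{5}$$

Then $\mathbb EX_j=1$ and $\operatorname{Var}X_j=\sigma^2/|\xi_j|^2$. The pruning procedure has four steps, whose parameters are fixed in Section 5.

1. Replace each large weight vector by a block that is concentrated on one entry.
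2. Delete a small weight vector $\xi_j$ if $X_j=0$. Otherwise replace it by the vectors $t_i\sqrt{X_j}\,\xi_j$, where $t$ is a block with $\sum t_i^3=\sqrt{q_j}$.
3. Perturb the new vectors so that their second-moment matrix does not exceed the original one.
4. Restore $b$ and the missing part of $\Sigma$ with very small units.

## 3. Main Results

Let $A\ge2$ and $T\ge4$. We denote by $\mathcal P_d(A,T)$ the set of networks (2), of any order, that satisfy the following assumptions.

**Assumption 1.** $|b|\le A$ and $\|\Sigma\|\le A^2$.

**Assumption 2.** $\operatorname{tr}\Sigma=\sum_j|\xi_j|^2\le T$.

Both concern only the first two derivatives of $P$ at the origin, and $P$ may change sign in $\mathbb B$. Assumption 1 implies Assumption 2 with $T=A^2d$, so $T$ is an effective dimension.

**Theorem 1.** *The following statements hold.*

**I.** *For every $d$, every $P\in\mathcal P_d(A,T)$ and every $m\ge1$,*

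$$e_m(P)\le C_A(\log T)^3\,(T/m)^{3/4},$$

*where $C_A$ depends only on $A$. The bound is achieved by a network of the form (2) whose squared weight norms sum to at most $T+A^2$.*

**II.** *There are absolute constants $c>0$ and $m_0$ such that, for $m\ge m_0$ and $d\ge4\sqrt m$, some $P\in\mathcal P_d(2,4)$ satisfies*

$$e_m(P)\ge c\,m^{-3/4}(\log m)^{-3/2}.$$

**III.** *For each fixed $d$ and all $m\ge2$,*

$$\frac cm\le\sup_{P\in\mathcal P_d(A,T)}e_m(P)\le C_{A,d}\frac{(\log m)^{d/2}}m .$$

**IV.** *Let $g$ be 1-Lipschitz, $x^l\in\mathbb B$, and $O^l=g(P(x^l))$ with $P\in\mathcal P_d(A,T)$. Suppose $0<\gamma\le1$, $\lambda:=(d+1)\lambda_2\in(0,1]$ and $0\le\lambda_1\le\lambda$. Then (4) attains its minimum over networks of all orders. Every minimizer has $E(W)\le C_{A,T}\lambda^{3/5}$ and order at most $C_{A,T}\gamma^{-1}\lambda^{-2/5}$.*

The lower bounds also hold for the outputs $g\circ P$, with constants depending on $g$, when $g$ has a continuous positive derivative. Indeed, $g^{-1}$ is then locally Lipschitz.

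Some restriction on $P$ is necessary. The Chebyshev polynomial of degree $n$ in $x_1$ is a PSNN, and by alternation it has distance $1$ from all polynomials of lower degree.

## 4. Examples

### 4.1. Example 1: Networks Bounded Away from Zero

Suppose $P(0)=1$ and $P\ge1/M$ on $\mathbb B$. All factors in (2) are then positive on $\mathbb B$. For unit vectors $x$,

$$M^{-2}\le P(x)P(-x)\le e^{-x^\top\Sigma x},\qquad M^{-1}\le P(-x)\le e^{-b\cdot x}.$$

Hence $P\in\mathcal P_d(A,A^2d)$ with $A=\max(2,\log M)$. By (I), every such network can be pruned to $O_M(d\log^4(2d)\,\varepsilon^{-4/3})$ units with error $\varepsilon\le1$.

The dependence on $d$, and on $T$ in (I), is optimal up to logarithms at fixed accuracy. Take $P=\prod_{i\le d}(1-x_i^2/2)$, for which $b=0$, $\Sigma=I$ and $P\ge1/2$ on $\mathbb B$. A network with $m<d$ units is constant on some diameter of $\mathbb B$, while $P\le e^{-1/2}$ on the unit sphere. Therefore $e_m(P)\ge(1-e^{-1/2})/2$.

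### 4.2. Example 2: The Gabor Function

Up to a constant factor, and with the customary negative sign in the exponent, the two-dimensional benchmark of [2] is

$$h(x)=e^{-2|x|^2}\cos 2\pi(x_1+x_2).$$

By Euler's product for the cosine, the PSNN

$$\prod_{i=1}^2\Big(1-\frac{2x_i^2}N\Big)^N\ \prod_{j=1}^N\Big(1-\frac{16(x_1+x_2)^2}{(2j-1)^2}\Big)$$

of order $6N$ approximates $h$ on $\mathbb B$ within $O(1/N)$. On the diameter $x_2=-x_1$ the function $h$ is a Gaussian, so Lemma 5(b) below gives a matching lower bound. Thus $e_m(h)$ has exact order $1/m$, and no training method can obtain a better uniform rate.

### 4.3. Example 3: A Network That Is Hard to Prune

Let $k=2^\kappa$ and $\rho=k^{-1/2}$. The dyadic intervals are the $2k-1$ sets obtained from $\{1,\dots,k\}$ by repeated halving, including the whole set. Take one input for each dyadic interval $J$, with basis vector $\mathbf e_J$, and put

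$$\xi_j=\rho\Big(\mathbf e_{\{j\}}+\kappa^{-1/2}\sum_{J\ni j,\ |J|\ge2}\mathbf e_J\Big),\qquad \beta=\sum_{j=1}^k\xi_j,$$

$$P(x)=\Big(1-\frac{\beta\cdot x}{k^3}\Big)^{k^3}\prod_{j=1}^k(1+\xi_j\cdot x). \tag{6}$$

Here $|\xi_j|^2=2/k$ and $|\beta|^2\le2k$. Therefore $b=0$ and $\operatorname{tr}\Sigma\le2+2/k^2$, so $P\in\mathcal P_{2k-1}(2,4)$. With $k$ close to $\sqrt m$, this network proves (II).

## 5. Proofs

We collect weight vectors as the rows of a matrix $Z$, and call $Z$ **balanced** if its rows sum to zero. Define

$$\phi(t)=(1+t)e^{-t+t^2/2},\qquad \Phi(z)=\prod_j\phi(z_j).$$

The network (2) can then be written as

$$P(x)=\exp\big(b\cdot x-\tfrac12x^\top\Sigma x\big)\,\Phi(Zx). \tag{7}$$

For $|t|<1$ we have $\log\phi(t)=t^3/3-t^4/4+\cdots$. Appending zero coordinates does not change $\Phi$. Five lemmas precede the proof of the theorem.

**Lemma 1.** *We have $|\Phi(z)|\le e^{|z|^2}$. If $|z|,|z'|\le R$, then*

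$$|\Phi(z)-\Phi(z')|\le C_R\sum_j(z_j^2+z_j'^2)\,|z_j-z_j'|. \tag{8}$$

**Proof.** Since $(1+t)^2\le e^{2t+t^2}$, we have $|\phi(t)|\le e^{t^2}$. Also $\phi'(t)=t^2e^{-t+t^2/2}$. Hence $|\partial_j\Phi(y)|\le C_Ry_j^2$ for $|y|\le R$. Integrate along the segment from $z$ to $z'$. ∎

**Lemma 2.** *For $N\ge2$ let $t^{(N)}=(N-1,-1,\dots,-1)/\sqrt{N(N-1)}\in\mathbb R^N$.*

*(a) For $z=(a,0,\dots,0)$ and $z'=a\,t^{(N)}$, the sum in (8) is at most $3|a|^3/N$.*

*(b) For $0<q<1$ there is a block $t$ of length at most $4/(1-q)$ with $\sum t_i^3=\sqrt q$. It satisfies $q\le\sum t_i^4\le1$.*

**Proof.** (a) Since $1-\sqrt{1-1/N}\le1/N$, the first coordinate contributes at most $2|a|^3/N$. The others contribute $(N-1)[N(N-1)]^{-3/2}|a|^3\le|a|^3/N$.

(b) Take $N=\lceil3/(1-q)\rceil$, so that $4\le N\le4/(1-q)$. The sum of cubes of $t^{(N)}$ is

$$\frac{N-2}{\sqrt{N(N-1)}}\ge\sqrt{1-3/N}\ge\sqrt q .$$

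The blocks of length $N$ form a connected sphere, on which the sum of cubes is continuous and odd. It therefore takes the value $\sqrt q$. Finally, $q=(\sum t_i^3)^2\le\sum t_i^4\le1$ by the Cauchy–Schwarz inequality. ∎

**Lemma 3.** *Let $Z'$ be balanced and $Z'^\top Z'\preceq(Z+G)^\top(Z+G)$. Then there is a balanced matrix $Z''$, of the same size as $Z'$, with*

$$Z''^\top Z''\preceq Z^\top Z,\qquad \|Z'-Z''\|\le\|G\|.$$

**Proof.** As in [18], put $H=Z'(Z+G)^+$, where $^+$ denotes the pseudoinverse. The hypothesis gives $\|H\|\le1$ and $H(Z+G)=Z'$. Take $Z''=HZ$. Its columns lie in the range of $Z'$, so it is balanced, and $Z'-Z''=HG$. ∎

**Lemma 4.** *Let $0<\sigma\le r$, $0<|\xi_j|\le r$ and $\sum|\xi_j|^2\le T$, and let $X_j$ be as in (5). Suppose that vectors $v_j$ in a Euclidean space satisfy $|v_j|\le|\xi_j|$ and $\sum v_jv_j^\top\preceq\mu I$, where $r^4/\sigma^2\le\mu\le A^2$. With $p=8\lceil\log T\rceil$,*

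$$\mathbb E\Big\|\sum_j(X_j-1)v_jv_j^\top\Big\|\le C_A\,p\,\sigma\mu^{3/8}.$$

**Proof.** Let $\|\cdot\|_p$ be the Schatten norm. For independent centered symmetric matrices $Y_j$ and $p$ a positive multiple of $4$, the matrix Rosenthal inequality [17, Corollary 7.4] states that

$$\Big(\mathbb E\big\|\textstyle\sum Y_j\big\|_p^p\Big)^{1/p}\le\sqrt{p-1}\,\big\|(\textstyle\sum\mathbb EY_j^2)^{1/2}\big\|_p+(p-1)\big(\textstyle\sum\mathbb E\|Y_j\|_p^p\big)^{1/p}.$$

Take $Y_j=(X_j-1)v_jv_j^\top$. Then $\sum\mathbb EY_j^2\preceq\sigma^2\sum v_jv_j^\top$, and the last matrix has norm at most $\sigma^2\mu$ and trace at most $\sigma^2T$. Moreover, $Y_j$ has rank at most one,

$$\|Y_j\|\le\max(|\xi_j|^2,\sigma^2)\le r^2\le\sigma\sqrt\mu,\qquad \sum_j\mathbb E\|Y_j\|^2\le\sigma^2T .$$

Each term on the right of the Rosenthal inequality is therefore at most $p\,\sigma\sqrt\mu\,(T/\mu)^{1/p}$. Now use $T^{1/p}\le2$, $p\ge8$ and $\mu\le A^2$. ∎

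**Lemma 5.** *(a) There are absolute constants $c,C>0$ with the following property. Let $Q(t)=Q(0)\prod_{i\le m}(1+y_it)$ be positive on $[-1,1]$, and suppose that $|\log Q(t)-\sum_{s=0}^5\pi_st^s|\le\varepsilon\le c$ there. Then*

$$\Big|\sum_iy_i^s-(-1)^{s+1}s\,\pi_s\Big|\le C\varepsilon,\qquad s=1,\dots,5 .$$

*(b) For $\alpha>0$, every product of $m$ real affine functions has uniform distance at least $c_\alpha/m$ from $e^{-\alpha t^2}$ on $[-1,1]$.*

**Proof.** (a) Positivity gives $|y_i|<1$. The sixth finite difference of $u=\log Q$ on $[-1,1]$, with step $1/3$, has modulus at most $64\varepsilon$. It equals $3^{-6}u^{(6)}(\theta)$ for some $\theta\in[-1,1]$, and

$$-u^{(6)}(\theta)=120\sum_i\frac{y_i^6}{(1+\theta y_i)^6}\ge\sum_iy_i^6 .$$

Thus $\sum y_i^6\le C\varepsilon$, and $|y_i|\le1/2$ if $c$ is small. It follows that $u$ is within $C\varepsilon$ of its Taylor polynomial of degree five. Equivalence of norms on polynomials of degree at most five gives the claim.

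(b) If the distance $\varepsilon$ is small, (a) gives $\sum y_i^2\ge\alpha$ and $\sum y_i^4\le C_\alpha\varepsilon$. Hence $\alpha^2\le m\,C_\alpha\varepsilon$. ∎

### Proof of (I) of Theorem 1

In this proof constants depend only on $A$, and $x\in\mathbb B$. Discard zero weight vectors and write $z_j=\xi_j\cdot x$, so that $\sum z_j^2\le A^2$. Put

$$\rho=(36T/m)^{1/4},\qquad \sigma=\rho^2,\qquad p=8\lceil\log T\rceil .$$

We must achieve error $Cp^3\rho^3$ with at most $36T\rho^{-4}$ units. By (7) and Lemma 1, $|P|\le C$. We may therefore assume that $p\rho$ is smaller than a suitable constant, since otherwise $Q=1$ suffices.

**Step 1: large units.** If $|\xi_j|>\rho$, replace $\xi_j$ by the rows $t_i^{(N_j)}\xi_j$, where $N_j=\lceil|\xi_j|\rho^{-3}\rceil$. The new rows are balanced and have the same second-moment matrix as the old ones. Their number is at most

$$2\rho^{-3}\sum_{|\xi_j|>\rho}|\xi_j|\le2T\rho^{-4}.$$

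By Lemmas 1 and 2(a), the corresponding factor of $\Phi$ changes by at most

$$C\sum_j|z_j|^3/N_j\le C\rho^3\sum_jz_j^2\le C\rho^3. \tag{9}$$

**Step 2: small units.** In Steps 2 and 3, sums over $j$ run over units with $|\xi_j|\le\rho$. Let $Z_{\rm s}$ be their matrix. Sample $X_j$ by (5). If $X_j\ne0$, form the rows $t_i\sqrt{X_j}\,\xi_j$, where $t$ is the block of Lemma 2(b) for $q=q_j$. The resulting matrix $Z'$ is balanced. A row coming from $\xi_j$ has norm at most $(|\xi_j|^2+\sigma^2)^{1/2}\le\sqrt2\rho$. The number $n'$ of rows satisfies

$$\mathbb En'\le\sum_j\frac{4q_j}{1-q_j}\le4T\rho^{-4}. \tag{10}$$

The entries of $Z'x$ coming from $\xi_j$ have second, third and fourth power sums

$$X_jz_j^2,\qquad X_jz_j^3,\qquad \tau_jX_jz_j^4,$$

where $\tau_j=q_j^{-1}\sum t_i^4\in[1,1/q_j]$. In particular, $0\le(\tau_j-1)z_j^2\le\sigma^2$.

To control these sums uniformly in $x$, put $v_j=2^{-1/2}(\xi_j,\ \rho^{-1}\xi_j\xi_j^\top)$, with the Frobenius inner product on the second component. Then $|v_j|\le|\xi_j|$. For a vector $y$ and a matrix $M$,

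$$\sum_j\langle v_j,(y,M)\rangle^2\le\sum_j(\xi_j\cdot y)^2+\sum_j|M\xi_j|^2\le A^2(|y|^2+\|M\|_F^2).$$

Let $S=\|\sum(X_j-1)v_jv_j^\top\|$. Apply Lemma 4 with $r=\rho$ and $\mu=A^2$, and test this matrix on $(x,0)$ and $(0,xx^\top)$. We obtain

$$\mathbb ES\le Cp\rho^2,\qquad \Big|\sum_j(X_j-1)z_j^s\Big|\le2\rho^{s-2}S\quad(s=2,3,4). \tag{11}$$

In particular $|Z'x|^2\le A^2+2S$. Since $\log\phi(t)=t^3/3-t^4/4+O(|t|^5)$ for $|t|\le1/2$, it follows that

$$|\log\Phi(Z'x)-\log\Phi(Z_{\rm s}x)|\le C\rho S+C\rho^3(1+S). \tag{12}$$

**Step 3: the second-moment matrix.** The bound (11) allows a quadratic error of order $\rho^2$, which is too large. We remove the excess separately for each size of unit.

Let $r_i=2^{-i}\rho$, and choose $i_*$ with $\sigma\le r_{i_*}<2\sigma$. For $0\le i<i_*$, class $i$ consists of the units with $r_i/2<|\xi_j|\le r_i$. Class $i_*$ consists of those with $|\xi_j|\le r_{i_*}$. Let $Z_i$ and $Z_i'$ be the old and new matrices of class $i$, and put

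$$\Sigma_i=Z_i^\top Z_i,\qquad \Delta_i=Z_i'^\top Z_i'-\Sigma_i=\sum_{j\in\text{class }i}(X_j-1)\xi_j\xi_j^\top .$$

Fix $i<i_*$. In this class $X_j-1\le4\sigma^2/r_i^2$, so $\Delta_i\preceq\delta\Sigma_i$ with $\delta=4^{i+1}\sigma$. For $0\le l\le i$, let $\mu_l=16^{-l}A^2$, and let $F_l$ be the spectral projection of $\Sigma_i$ for $[0,\mu_l]$. Thus $F_0=I$. For $l<i$ put

$$\Pi_l=F_l-F_{l+1},\qquad K_l=\Pi_l\Delta_i\big(\tfrac12\Pi_l+F_{l+1}\big).$$

Then $K_l+K_l^\top=F_l\Delta_iF_l-F_{l+1}\Delta_iF_{l+1}$ and $\|K_l\|\le\|F_l\Delta_iF_l\|$. Define

$$G_i=\sum_{l<i}Z_i\Sigma_i^+K_l+\frac\delta2Z_iF_i .$$

By telescoping,

$$Z_i^\top G_i+G_i^\top Z_i=\Delta_i-F_i\Delta_iF_i+\delta\,\Sigma_iF_i\succeq\Delta_i .$$

Consequently

$$Z_i'^\top Z_i'\preceq(Z_i+G_i)^\top(Z_i+G_i). \tag{13}$$

The projections $F_l$ are deterministic, and $\mu_l\ge16^{-i}=r_i^4/\sigma^2$. Lemma 4 with $v_j=F_l\xi_j$ therefore gives $\mathbb E\|K_l\|\le Cp\sigma\mu_l^{3/8}$. Also $\|Z_i\Sigma_i^+\Pi_l\|\le\mu_{l+1}^{-1/2}$ and $\frac\delta2\|Z_iF_i\|\le2A\sigma$. Hence

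$$\mathbb E\|G_i\|\le Cp\sigma\sum_{l<i}\mu_l^{-1/8}+2A\sigma\le Cp\sigma\,2^{i/2}.$$

For $i=i_*$, append $d$ zero rows to $Z_i$. Let $G_i$ equal $\|\Delta_i\|^{1/2}I$ in these rows and zero elsewhere. Then (13) holds again, and Lemma 4 gives $\mathbb E\|G_{i_*}\|\le C\sqrt p\,\rho$. Since $2^{i_*}\le1/\rho$, summation yields

$$\mathbb E\sum_ir_i\|G_i\|\le Cp\rho^3,\qquad \mathbb E\sum_i\|G_i\|\le Cp\rho. \tag{14}$$

By Markov's inequality, with probability at least $1/2$ each of $n'$, $S$ and the two sums in (14) is at most eight times its expectation. Fix such an outcome. Then $|Z'x|\le C$, and the right side of (12) is at most $Cp\rho^3$.

Apply Lemma 3 to each class, and stack the resulting matrices into $Z''$. This matrix is balanced, and $Z''^\top Z''\preceq Z_{\rm s}^\top Z_{\rm s}$. The entries of $Z_i'x$ have modulus at most $\sqrt2r_i$. Thus (8) and the Cauchy–Schwarz inequality give

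$$|\Phi(Z''x)-\Phi(Z'x)|\le C\sum_i\big(r_i\|G_i\|+\|G_i\|^3\big)\le Cp^3\rho^3. \tag{15}$$

**Step 4: the remaining exponential factor.** Let $\tilde P$ be the network formed by $Z''$ and the rows from Step 1. Its weight vectors sum to zero, and its second-moment matrix satisfies $\tilde\Sigma\preceq\Sigma$. All the factors of $\Phi$ above are bounded by Lemma 1. Hence (7), (9), (12) and (15) give

$$P(x)=\tilde P(x)\exp\big(b\cdot x-\tfrac12x^\top(\Sigma-\tilde\Sigma)x\big)+O(p^3\rho^3),$$

and $|\tilde P|\le C$.

Write $\Sigma-\tilde\Sigma=\sum_a\nu_au_au_a^\top$ with orthonormal $u_a$. Then $0\le\nu_a\le A^2$ and $\sum\nu_a\le T$. Put $k_a=\lfloor\nu_a/(2\sigma^2)\rfloor$ and $N=\lceil\rho^{-4}\rceil$, and take

$$Q(x)=\tilde P(x)\Big(1+\frac{b\cdot x}N\Big)^N\prod_a\big[(1+\sigma u_a\cdot x)(1-\sigma u_a\cdot x)\big]^{k_a}.$$

The logarithm of the $a$-th factor is $-\frac12\nu_a(u_a\cdot x)^2+O(\sigma^2(u_a\cdot x)^2)$, and these errors sum to $O(\rho^4)$. Also $N\log(1+b\cdot x/N)=b\cdot x+O(\rho^4)$. Therefore $|P-Q|\le Cp^3\rho^3$.

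The order of $Q$ is at most $(2+32+1+1)T\rho^{-4}=m$. Its squared weight norms sum to at most $\operatorname{tr}\Sigma+|b|^2/N\le T+A^2$. ∎

### Proof of (II) of Theorem 1

In this proof all constants are absolute. Choose $k=2^\kappa$ with $\sqrt m\le k<2\sqrt m$, and let $P$ be the network (6), with $\rho=k^{-1/2}$. Extra inputs can be set to zero, so it suffices to treat $d=2k-1$. For large $m$, all weight vectors of $P$ have norm at most $1/2$. Since $b=0$, we have $|\log P|\le4$ on $\mathbb B$.

Let $Q$ have order $m$, after adding constant units if necessary, and suppose $|P-Q|\le\varepsilon$ on $\mathbb B$. We may assume that $\varepsilon$ is small. Then $Q>0$ on $\mathbb B$, $|\log Q-\log P|\le C\varepsilon$, and $Q=Q(0)\prod_{i\le m}(1+\eta_i\cdot x)$. Let $Y$ have rows $\eta_i$, and let $Z$ have only the $k$ rows $\xi_j$.

**Step 1: comparison of moments.** For $x\in\mathbb B$ and $|t|\le1$, the function $\log P(tx)$ is within $C\rho^4$ of its Taylor polynomial of degree five. The $k^3$ repeated units contribute at most $2\rho^4$ to the second and third power sums. Lemma 5(a) gives

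$$\Big|\sum_i(Yx)_i\Big|\le C(\varepsilon+\rho^4),\qquad \Big|\sum_i(Yx)_i^s-\sum_j(Zx)_j^s\Big|\le C(\varepsilon+\rho^4)\quad(s=2,3).$$

Call a vector *admissible* if its norm is at most $3\sqrt\kappa/\rho$. By homogeneity and polarization, for a suitable constant $C$ the number

$$\zeta=C(\varepsilon+\rho^4)\,\kappa^{3/2}\rho^{-3}$$

satisfies

$$\Big|\sum_i(Yx)_i\Big|\le\zeta,\qquad \Big|\sum_i\prod_{l=1}^s(Yx^l)_i-\sum_j\prod_{l=1}^s(Zx^l)_j\Big|\le\zeta\quad(s=2,3) \tag{16}$$

for all admissible $x,x^1,x^2,x^3$.

We shall derive a contradiction if $\zeta\le\zeta_0$, where $\zeta_0$ is a small absolute constant. This gives $\varepsilon\ge c\rho^3\kappa^{-3/2}-\rho^4$, which proves (II) for large $m$.

Put $x_J=\mathbf e_J/\rho$ for singletons $J$, and $x_J=\sqrt\kappa\,\mathbf e_J/\rho$ for the other dyadic intervals. Then $Zx_J=\mathbf 1_J$, the indicator vector of $J$. Define

$$a_J=Yx_J\in\mathbb R^m,\qquad Uz=\sum_{j\le k}z_j\,a_{\{j\}}\quad(z\in\mathbb R^k).$$

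If $|z|=1$, the vector $\sum z_jx_{\{j\}}$ is admissible, and its images under $Z$ and $Y$ are $z$ and $Uz$.

**Step 2: singletons.** By (16), $a=a_{\{j\}}$ satisfies $|a|^2\le1+\zeta$ and $\sum a_i^3\ge1-\zeta$. Its largest entry is therefore at least $1-2\zeta$. Hence $a$ is within $\sqrt{5\zeta}$ of a standard basis vector.

For $j\ne l$ we have $|\langle a_{\{j\}},a_{\{l\}}\rangle|\le\zeta$, so these basis vectors are distinct. Renumber the units of $Q$ so that the $j$-th basis vector belongs to $j$, and regard $\mathbb R^k$ as a coordinate subspace of $\mathbb R^m$. We claim that

$$|a_J-\mathbf 1_J|^2\le5\zeta\quad\text{for every dyadic interval }J. \tag{17}$$

This has just been proved for singletons.

**Step 3: induction up the tree.** Suppose (17) holds for the two halves $J_1,J_2$ of $J$. The vector $x_J-x_{J_1}-x_{J_2}$ is admissible and lies in the kernel of $Z$. By (16), $|a_J-a_{J_1}-a_{J_2}|^2\le\zeta$. Writing $a=a_J$ and $v=a-\mathbf 1_J$, we obtain the rough bound

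$$|v|\le6\sqrt\zeta .$$

We now improve it. Let $\Pi$ be the coordinate projection onto $\mathbb R^J$, and put $v'=\Pi v$ and $v''=v-v'$.

For a unit vector $z\in\mathbb R^J$, (16) gives $|Uz|^2\le1+\zeta$ and $\sum_ia_i(Uz)_i^2\ge1-\zeta$. Every entry of $v$ has modulus at most $6\sqrt\zeta$, so

$$|\Pi Uz|^2\ge1-\zeta-6\sqrt\zeta\,(1+\zeta).$$

For small $\zeta_0$ it follows that

$$|\Pi Uz|\ge0.9,\qquad |(I-\Pi)Uz|\le0.1 .$$

In particular, $\Pi U$ is an invertible map of $\mathbb R^J$ onto itself. If $v'\ne0$, choose a unit vector $z\in\mathbb R^J$ for which $\Pi Uz$ is a positive multiple of $v'$.

With squares taken coordinatewise, $a^2-a=v'-v''+v^2$. Since $\mathbf 1_J^2=\mathbf 1_J$, (16) gives $|\langle a^2-a,Uz\rangle|\le2\zeta$. Therefore

$$0.9|v'|\le0.1|v''|+2|v|^2+2\zeta\le0.1|v''|+74\zeta. \tag{18}$$

This also holds if $v'=0$.

Next, (16) gives $\big|\sum_i(3a_i^2-2a_i^3)-|J|\big|\le5\zeta$. Using $3(1+t)^2-2(1+t)^3=1-3t^2-2t^3$ on the coordinates in $J$, we get

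$$3|v''|^2-3|v'|^2\le5\zeta+2|v|^3. \tag{19}$$

For small $\zeta_0$, (18) and (19) imply

$$|v'|^2\le\tfrac1{40}|v''|^2+\tfrac12\zeta,\qquad |v''|^2\le|v'|^2+2\zeta .$$

Hence $|v''|^2\le3\zeta$ and $|v'|^2\le\zeta$. This proves (17), with a choice of $\zeta_0$ that does not depend on $J$ or $k$.

**Step 4: the root.** For $J=\{1,\dots,k\}$, the first inequality in (16) and (17) give

$$\zeta\ge\sum_{i\le m}(a_J)_i\ge k-\sqrt m\,|a_J-\mathbf 1_J|\ge\sqrt m\,\big(1-\sqrt{5\zeta}\big).$$

This is impossible for small $\zeta_0$. ∎

### Proof of (III) of Theorem 1

The networks $(1-x_1^2/(2N))^N$ belong to $\mathcal P_d(2,4)$ and converge uniformly to $e^{-x_1^2/2}$. Since $e_m$ is 1-Lipschitz in the uniform norm, Lemma 5(b) gives the lower bound.

For the upper bound, constants may depend on $A$ and $d$, and we may assume that $m$ is large. Note that $\sum|\xi_j|^2\le A^2d$. Put $\sigma^2=C_1/m$, with $C_1$ to be chosen, and let

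$$R=\lceil\log_2m\rceil,\qquad D=\binom{R+d}d\le C(\log m)^d .$$

There are at most $16A^2d$ units with $|\xi_j|>1/4$. Replace each by a block $t^{(N)}$ with $N=\lceil\sigma^{-2}\rceil$. By Lemmas 1 and 2(a), this uses $O(\sigma^{-2})$ rows and changes their factor of $\Phi$ by $O(\sigma^2)$.

**Step 1: two replacements for each unit.** For each remaining nonzero unit define the interval

$$I_j=\begin{cases}[\,0,\ 1+\sigma^2/|\xi_j|^2\,],&|\xi_j|\le2\sigma,\\ [\,1-\sigma/|\xi_j|,\ 1+\sigma/|\xi_j|\,],&2\sigma<|\xi_j|\le1/4.\end{cases}$$

Let $V_j$ be the random variable with mean $1$ that takes values in the endpoints of $I_j$. In both cases $\operatorname{Var}V_j=\sigma^2/|\xi_j|^2$.

Assign to unit $j$ the block $t$ of Lemma 2(b) with $q=(\mathbb EV_j^{3/2})^{-2}$. In the first case $q\le4/5$, so the block has length at most $20$. In the second case, strong convexity of $X^{3/2}$ on $[1/2,3/2]$ gives $1-q\ge c\sigma^2/|\xi_j|^2$, so the length is at most $C|\xi_j|^2/\sigma^2$.

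For $X\in I_j$, $x\in\mathbb B$ and $z_j=\xi_j\cdot x$, put

$$H_j(X,x)=\sum_i\log\phi\big(t_i\sqrt X\,z_j\big).$$

All arguments of $\phi$ here have modulus at most $1/2$. Let $L_j(X,x)$ be the function that is affine in $X$ and agrees with $H_j$ at the endpoints of $I_j$. With the smooth function $\psi(t)=t^{-2}\log\phi(t)$,

$$L_j(1,x)=z_j^2\ \mathbb E\sum_iV_jt_i^2\,\psi\big(t_i\sqrt{V_j}\,z_j\big).$$

The weights $V_jt_i^2$ define a probability distribution on the pairs $(V_j,i)$. Under it, $t_i\sqrt{V_j}$ has mean $\sqrt q\,\mathbb EV_j^{3/2}=1$ and variance at most $\mathbb EV_j^2-1=\sigma^2/|\xi_j|^2$. Taylor's formula for $\psi$ at $z_j$ gives

$$L_j(1,x)=\log\phi(z_j)+O(\sigma^2z_j^2). \tag{20}$$

**Step 2: rounding.** Consider the points $(X_j)\in\prod I_j$ that satisfy the following two conditions:

- $\sum_j(X_j-1)\xi_j\xi_j^\top=0$;
- the Taylor coefficients in $x$ of $\sum_j[L_j(X_j,x)-L_j(1,x)]$ of degrees $3,\dots,R$ vanish.

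These are at most $D$ affine equations, and $(1,\dots,1)$ satisfies them. Choose a vertex $(X_j)$ of the resulting polytope. At most $D$ of its coordinates are interior to their intervals.

The terms of degree greater than $R$ in $L_j(X,x)$ sum in modulus to at most $C2^{-R}Xz_j^2$. This holds at the endpoints of $I_j$, and hence throughout $I_j$ by interpolation. Together with (20), it gives

$$\sum_jL_j(X_j,x)=\sum_j\log\phi(z_j)+O(\sigma^2+2^{-R}).$$

At endpoint coordinates $H_j=L_j$. At an interior coordinate with $|\xi_j|\le2\sigma$, both are $O(\sigma^3)$. At one with $|\xi_j|>2\sigma$, the bound $|\partial_X^2H_j|\le C|\xi_j|^3$ gives $|H_j-L_j|\le C\sigma^2|\xi_j|$. By the Cauchy–Schwarz inequality,

$$\Big|\sum_jH_j(X_j,x)-\sum_j\log\phi(z_j)\Big|\le C\big(\sigma^2\sqrt D+\sigma^3D+2^{-R}\big). \tag{21}$$

**Step 3: the network.** Replace $\xi_j$ by the rows $t_i\sqrt{X_j}\,\xi_j$, omitting them if $X_j=0$. A unit with $|\xi_j|\le2\sigma$ at its upper endpoint has $X_j|\xi_j|^2\ge\sigma^2$, so there are $O(\sigma^{-2})$ such units. The total number of rows is therefore $O(\sigma^{-2}+D)$.

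The new matrix is balanced and has second-moment matrix exactly $\Sigma$. Add $N=\lceil\sigma^{-2}\rceil$ rows equal to $b/N$, which reproduce $e^{b\cdot x}$ within $O(\sigma^2)$. If $C_1$ is large enough, the order is at most $m$ for all large $m$. By (7) and (21), the error is $O((\log m)^{d/2}/m)$. ∎

### Proof of (IV) of Theorem 1

For $\gamma\le1$ we have $3\gamma/8\le f(t)\le1+t^2$. A network of order $n$ has $n(d+1)$ weights, so

$$E(W)\ge3\gamma\lambda n/8. \tag{22}$$

Only finitely many orders can therefore compete for the minimum. For each of them $E$ is continuous and coercive, so a minimizer exists.

Evaluating (4) at the network from (I) gives $\min E\le C_{A,T}(m^{-3/2}+\lambda m)$. Take $m=\lceil\lambda^{-2/5}\rceil$ to obtain the bound on the error. The bound on the order then follows from (22). ∎

## 6. Conclusions

For PSNNs satisfying Assumptions 1 and 2 with fixed $A$ and $T$, the worst-case number of summing units needed for uniform accuracy $\varepsilon$ on the unit ball is $\varepsilon^{-4/3+o(1)}$ when the dimension is unrestricted. It is $\varepsilon^{-1+o(1)}$ in each fixed dimension. The order of the original network plays no role. The lower bounds apply to every penalty and every training method, because they allow arbitrary weights in the smaller network.

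Logarithmic gaps remain between the upper and lower bounds. Statement (IV) concerns global minimizers, and we do not claim that the batch gradient method finds them. Whether gradient training can reach the optimal pruning rate is left open.

## References

[1] Y. Shin, J. Ghosh, The pi-sigma network: An efficient higher-order neural network for pattern classification and function approximation, in *Proceedings of IJCNN-91*, Vol. 1, 1991, pp. 13-18.

[2] K. S. Mohamed, Pruning feedforward polynomial neural with smoothing elastic net regularization, *Sensors & Transducers*, 260, 1, 2023, pp. 14-23.

[3] H. Zou, T. Hastie, Regularization and variable selection via the elastic net, *Journal of the Royal Statistical Society B*, 67, 2005, pp. 301-320.

[4] K. S. Mohamed, W. Wu, Y. Liu, A modified higher-order feed forward neural network with smoothing regularization, *Neural Network World*, 27, 2017, pp. 577-592.

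[5] Y. Liu, Z. Li, D. Yang, K. S. Mohamed, J. Wang, W. Wu, Convergence of batch gradient learning algorithm with smoothing L1/2 regularization for Sigma-Pi-Sigma neural networks, *Neurocomputing*, 151, 2015, pp. 333-341.

[6] G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980-1981.

[7] A. R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, *IEEE Transactions on Information Theory*, 39, 1993, pp. 930-945.

[8] J. W. Siegel, J. Xu, Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks, *Foundations of Computational Mathematics*, 24, 2024, pp. 481-537.

[9] D. A. Spielman, N. Srivastava, Graph sparsification by effective resistances, *SIAM Journal on Computing*, 40, 2011, pp. 1913-1926.

[10] J. Batson, D. A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, *SIAM Journal on Computing*, 41, 2012, pp. 1704-1721.

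[11] I. Ben-Shaul, T. Galanti, S. Dekel, Exploring the approximation capabilities of multiplicative neural networks for smooth functions, arXiv:2301.04605.

[12] Graded Sigma-Pi layers: Optimal width and sharp quadratic approximation, arXiv:2612.48013.

[13] G. Pólya, I. Schur, Über zwei Arten von Faktorenfolgen in der Theorie der algebraischen Gleichungen, *Journal für die reine und angewandte Mathematik*, 144, 1914, pp. 89-113.

[14] T. S. Motzkin, I. J. Schoenberg, On lineal entire functions of n complex variables, *Proceedings of the American Mathematical Society*, 3, 1952, pp. 517-526.

[15] C. Daskalakis, C. Papadimitriou, Sparse covers for sums of indicators, *Probability Theory and Related Fields*, 162, 2015, pp. 679-705.

[16] J. Beck, T. Fiala, "Integer-making" theorems, *Discrete Applied Mathematics*, 3, 1981, pp. 1-8.

[17] L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell, J. A. Tropp, Matrix concentration inequalities via the method of exchangeable pairs, *Annals of Probability*, 42, 2014, pp. 906-945.

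[18] R. G. Douglas, On majorization, factorization, and range inclusion of operators on Hilbert space, *Proceedings of the American Mathematical Society*, 17, 1966, pp. 413-415.
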